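# The supply cost of universality: sharp bounds for surrogate markets of simple consumers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mantel's theorem reproduces any $C^2$ excess demand function on a compact price set by homothetic consumers, provided the total supply may be enlarged. Zhang, Guo, Wang and Ye (2026) use it to justify fitting aggregate demand with a surrogate market, and ask whether a simple parametric class of consumers would do. We determine how much supply such a class needs.

Fix $n\ge3$ goods and a compact box of positive relative prices. For $C^s$ targets, the worst-case supply needed for accuracy $\varepsilon$ is governed by a critical exponent $\kappa$. It grows like $\varepsilon^{-(\kappa-s)/s}$ if $s<\kappa$ and is bounded if $s>\kappa$. The exponent is $2$ for all homothetic consumers, and $n$ for the CES family with its linear and Leontief limits. Its infimum over finite-dimensional classes, meaning those with polynomial covering numbers, is $(n+2)/2$. CES and Leontief consumers with capped elasticity need supply $\exp(\Theta(\varepsilon^{-1/s}))$.

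Thus no finite-dimensional class approximates all $C^2$ targets with bounded supply, whereas linear and Leontief consumers do so for $C^n$ targets. Mantel's own theorem fails for $C^s$ targets with $s<2$.

## 1 Introduction

A planner who sees only aggregate purchases can still build a model of the market, by populating an artificial economy with simple consumers and tuning it to the data. The fitted model is itself an economy, so it can be used to compute prices and allocations.

Zhang, Guo, Wang and Ye (2026), henceforth ZGWY, develop this idea into the Constructive Rationalization Method (CRM). They call the artificial consumers *androids*. Their generalization bound needs an android class of small Rademacher complexity, while their universality result uses every homothetic preference. They leave open whether a simple parametric class can be universal. The answer depends on the size of the artificial economy, which leads to the question of this paper: **How much supply does a market of simple androids need in order to imitate a general market?**

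### 1.1 Motivation and our approach

The universality result of ZGWY (Corollary 5.2) rests on Mantel (1976), whose construction multiplies the supply of every good by a factor $\delta$. ZGWY (Appendix C.6) note that CRM can accommodate this factor or optimize over it. The factor has a statistical price, because it multiplies the predictor and hence the complexity term of the generalization bound. It therefore matters whether $\delta$ stays bounded as the approximation improves.

Our lower bounds come from income effects. The demand of a homothetic android is its wealth times a gradient. When wealth is linear in prices, the curl of this vector field involves only the android's endowment and expenditure shares, with no derivative of the shares. A surrogate market must therefore reproduce a *derivative* of the target as a combination of shares of total weight $O(\delta)$.

For the upper bounds, we write the target as a perturbation of an economy without trade. The main difficulty is that the weights of the androids cannot be negative.

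### 1.2 Contributions

Table 1 summarizes the results. They hold for fixed $n\ge3$ on any fixed compact box of positive relative prices. For $C^s$ targets with $s<\kappa$, every class of the given type needs supply at least of order $\varepsilon^{-(\kappa-s)/s}$, up to logarithms. The class in the last column matches this bound, and needs only bounded supply when $s>\kappa$.

**Table 1.** Critical exponents. The types are defined in Section 3.2.

| Row | Type of class | $\kappa$ | Matching class |
|---|---|---|---|
| 1 | Homothetic | $2$ | Mantel's consumers |
| 2 | Learnable | $(n+1)/2$ | A Hölder ball |
| 3 | Finite-dimensional | $(n+2)/2$ | A random class, with exponent $\kappa+\eta$ for any chosen $\eta>0$ |
| 4 | Finite-dimensional, bounded elasticity | $(n+3)/2$ | Trigonometric androids |
| 5 | CES, including linear and Leontief | $n$ | Linear and Leontief androids |

The question of ZGWY thus has a two-sided answer. For the $C^2$ targets of Mantel's theorem, no finite-dimensional class works with bounded supply. If $n\ge4$, no learnable class does either. For $C^n$ targets, linear and Leontief androids suffice, and both are already in the universe of ZGWY.

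Unbounded elasticity is essential in row 5. If the linear androids are removed and the elasticity is capped, the required supply becomes $\exp(\Theta(\varepsilon^{-1/s}))$ for every $s>0$.

## 2 Related literature

### 2.1 Decomposition of aggregate demand

Sonnenschein (1972), Mantel (1974) and Debreu (1974) showed that continuity, homogeneity and Walras's law characterize excess demand on compact sets of positive prices. Mantel (1976) obtained homothetic consumers by assuming two derivatives; see Toda and Walsh (2024) for a survey. The upper bound in row 1 is essentially Mantel's theorem, and Lemma B.2 adapts his construction. We know of no earlier sharp bounds on the supply in such decompositions.

For fixed budgets, Sandomirskiy and Ushchev (2024), building on Eisenberg (1961), identify aggregation with averaging logarithmic expenditure functions. We use this viewpoint throughout. They relate mixtures of linear consumers to random utility models, and show that linear and Leontief consumers do not generate all homothetic preferences.

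The closest lower bound is Theorem 5.4 of ZGWY, in which a two-good consumer cannot be approximated by androids with shares of bounded variation. That example uses unit supply and an unbounded range of log-prices. Our bounds hold on compact sets and at every supply.

### 2.2 Approximation by mixtures

Row 4 uses the Fourier argument of Barron (1993). Its androids resemble the Fourier flexible form of Gallant (1981) and the oscillating consumer of ZGWY.

In dimension $d=n-1$, the exponent of row 3 equals $(d+3)/2$. This number is familiar from zonoids (Bourgain, Lindenstrauss and Milman, 1989) and shallow ReLU networks (Bach, 2017). Yang and Zhou (2023) prove the analogous trade-off between accuracy and total weight for such networks. Their weights are signed, so their representations do not give markets. Our construction obtains nonnegative weights by placing wave packets, scaled like the curvelets of Candès and Donoho (2004), along random surfaces.

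## 3 Preliminaries

**Notations.** Fix $n\ge3$, let $d=n-1$, and write prices as $p=(x,1)$. The vector $x$ ranges over a compact box $Q\subset\mathbb R^d_{>0}$ with nonempty interior. Fix open boxes with $Q\subset B_1\Subset B_2\Subset\mathbb R^d_{>0}$, and a cutoff $0\le\chi\in C_c^\infty(B_2)$ equal to $1$ on $B_1$.

The Hölder norm $\|\cdot\|_{C^s}$ is taken over $\mathbb R^d$ unless indicated. The constants $c,C$ and those implicit in $\lesssim$ may depend on $n,Q,s,\eta$ and the class, but not on $\varepsilon$ or $N$. A smooth function depending on $N\ge1$ has *scale $N$* if its $C^r$ norm is $O_r(N^r)$ for every $r\ge0$.

### 3.1 Problem setting

**Real market.** The target excess demand is homogeneous of degree zero and obeys Walras's law. It is determined by its first $d$ coordinates $f(x)\in\mathbb R^d$, the last being $f_n=-\langle x,f\rangle$. For differentiable $f$, differentiating this relation gives

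$$f=-\sum_{i=1}^n p_i\nabla f_i. \tag{1}$$

**Surrogate market.** An android has a nonzero, continuous, concave, nondecreasing utility that is homogeneous of degree one. Let $e(p)$ be the least cost of one unit of utility, and call $\varphi(x)=\log e(x,1)$ the android's *index*. The index is concave. By Shephard's lemma, the demand for the first $d$ goods at unit wealth is $\nabla\varphi$. At a kink, this symbol denotes the supergradient selected by tie-breaking.

A *market from the class* $\mathcal H$ consists of finitely many androids in $\mathcal H$ with endowments $b_t\in\mathbb R^n_+$. Its excess demand is

$$\hat f(x)=\sum_t\Big(\langle p,b_t\rangle\nabla\varphi_t(x)-(b_{t1},\dots,b_{td})\Big). \tag{2}$$

Its *supply* is $\max_j\sum_t b_{tj}$. Adding androids who keep a single good makes the supplies of all goods equal, as in CRM, without changing $\hat f$. We study

$$\delta_{\mathcal H}(s,\varepsilon)=\sup_{\|f\|_{C^s}\le1}\ \inf\Big\{\text{supply of a market from }\mathcal H:\ \sup_Q|\hat f-f|\le\varepsilon\Big\}.$$

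On $Q$, the error $|\hat f-f|$ is equivalent to the price-weighted loss used by CRM.

### 3.2 Classes of androids

An android's expenditure shares $\gamma(x)$ lie in the simplex and satisfy $\gamma_j=x_j\partial_j\varphi$ for $j\le d$. In particular, all indices are uniformly Lipschitz on $B_2$.

**Definition 1.** A class of androids

1. is *learnable* if the empirical Rademacher complexity of its share maps, at any $K\ge2$ points of $Q$, is at most $CK^{-1/2}\log^CK$;
2. is *finite-dimensional* if its share maps can be covered by $Cr^{-C}$ balls of radius $r$ in $L^1(Q)$, for every $r\in(0,1)$;
3. has *bounded elasticity* if its share maps are uniformly Lipschitz on $Q$.

Condition 1 is what the generalization bound of ZGWY requires, up to logarithms. Condition 2 holds whenever the shares have finite pseudo-dimension (Haussler, 1992). It also holds whenever they depend in a Hölder way on finitely many bounded parameters.

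**Example 1 (CES).** A CES android has shares $\gamma_j=c_jp_j^{-\sigma}/\sum_kc_kp_k^{-\sigma}$, with $c\in\mathbb R^n_+\setminus\{0\}$ and $\sigma\in[-1,\infty)$. The case $\sigma=-1$ is Leontief, with $e(p)=\langle c,p\rangle$. Linear androids have $e(p)=\min_jp_j/c_j$, and their shares are almost-everywhere limits of CES shares as $\sigma\to\infty$. Row 5 allows all of these.

## 4 Supply guarantees

Throughout, $\varepsilon$ is sufficiently small. The lower bounds remain true when the error is measured in $L^1(Q)$. They therefore apply to the expected loss under any price density bounded below on $Q$. The upper bounds hold under every tie-breaking rule.

### 4.1 Lower bounds

**Theorem 4.1 (Necessary supply).** *Let $\mathcal H$ be any class of a type listed in Table 1, and let $\kappa$ be the exponent of that row. For $0<s<\kappa$,*

$$\delta_{\mathcal H}(s,\varepsilon)\gtrsim\frac{\varepsilon^{-(\kappa-s)/s}}{\log^C(1/\varepsilon)}.$$

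*In rows 1 and 5 the logarithm can be omitted.*

The hard target in this theorem depends on $\varepsilon$. The next statement concerns a single target.

**Corollary 4.1 (Generic failure).** *Under the same assumptions, the targets that are $L^1(Q)$-limits of markets from $\mathcal H$ with bounded supply form a meagre subset of $C^s(\mathbb R^d;\mathbb R^d)$.*

By row 1, a generic $C^s$ target with $s<2$ is not the excess demand on $Q$ of any homothetic economy. So the smoothness order in Mantel's theorem cannot be lowered when $n\ge3$. Both results are proved in Appendix A.

### 4.2 Matching constructions

**Theorem 4.2 (Sufficient supply).** *For each of rows 1, 2, 4 and 5, there is a class $\mathcal H$ of that type such that*

$$\delta_{\mathcal H}(s,\varepsilon)\lesssim\begin{cases}\varepsilon^{-(\kappa-s)/s},&0<s<\kappa,\\ 1,&s>\kappa.\end{cases}$$

*In rows 1, 2 and 5, the supply is also bounded at $s=\kappa$. In row 5, linear and Leontief androids suffice. For every $\eta>0$, there is a finite-dimensional class satisfying the display with $\kappa=(n+2)/2+\eta$.*

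The proof occupies Appendices B and C.

**Remark 1.** The lower bounds do not need exotic real markets. If $s\ge2$, Lemma B.2 shows that every target in a fixed small $C^s$ ball is exactly the excess demand on $Q$ of $n$ homothetic consumers with unit supply.

### 4.3 Capped elasticity

**Theorem 4.3.** *Fix $\bar\sigma\in[-1,\infty)$, and let $\mathcal H$ consist of the CES androids with $\sigma\in[-1,\bar\sigma]$. For every $s>0$,*

$$\exp(c\,\varepsilon^{-1/s})\le\delta_{\mathcal H}(s,\varepsilon)\le\exp(C\varepsilon^{-1/s}).$$

The proof is in Appendix D. For $C^n$ targets, adding the linear androids thus lowers the required supply from exponential to constant.

## 5 Conclusion

Simple androids can imitate a general market, but below a critical smoothness they need a supply that grows with the accuracy. For every learnable or finite-dimensional class, this threshold grows at least linearly in the number of goods.

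We do not treat two goods, track how the constants depend on $n$, or bound the cost of finding the androids. The class that approaches the exponent $(n+2)/2$ is random. It would be interesting to find a natural one.

## Roadmap of the appendix

Appendix A proves the lower bounds of Table 1. Appendix B proves the upper bounds except in row 3, which is treated in Appendix C. Appendix D proves Theorem 4.3.

## A Proof of the lower bounds

For $\psi\in C_c^\infty(\operatorname{int}Q)$, define

$$J\psi=(\partial_2\psi,-\partial_1\psi,0,\dots,0),\qquad \Lambda(\psi)=\sup_{\varphi\in\mathcal H}\max_{j=1,2}\Big|\int\psi\,\partial_j\varphi\Big|.$$

The definition of $J$ uses $d\ge2$.

**Lemma A.1.** *Every market from $\mathcal H$ with supply at most $\delta$ satisfies $\big|\int\langle\hat f,J\psi\rangle\big|\le2\delta\Lambda(\psi)$.*

*Proof.* Fields of the form $J\psi$ are divergence-free and compactly supported, so they integrate to zero against gradients and constants. For an endowment $b$,

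$$\langle p,b\rangle J\psi=J(\langle p,b\rangle\psi)-\psi\,(b_2,-b_1,0,\dots,0).$$

Hence (2) gives

$$\int\langle\hat f,J\psi\rangle=\sum_t\int\psi\,(b_{t1}\partial_2\varphi_t-b_{t2}\partial_1\varphi_t).$$

Finally, $\sum_t(b_{t1}+b_{t2})\le2\delta$. ∎

**Lemma A.2.** *In each row of Table 1 and for all large $N$, there is $\psi$ of scale $N$ with*

$$\int|J\psi|^2\gtrsim N^2,\qquad\Lambda(\psi)\lesssim N^{1-\kappa}\log^CN.$$

*In rows 1 and 5 the logarithm can be omitted.*

*Proof.* For rows 1–4, place $K\asymp N^d$ disjoint cubes $I_k=x^k+(0,1/N)^d$ in $Q$. Take a nonzero $\beta_0\in C_c^\infty((0,1)^d)$, and put $\beta=\partial_1\beta_0$ and $\beta_k(x)=\beta(N(x-x^k))$. Let

$$\psi=\sum_k\varsigma_k\beta_k,$$

with independent uniform signs $\varsigma_k$. For every choice of signs, $\psi$ has scale $N$ and $\int|J\psi|^2\asymp N^2$. It suffices to bound $\mathbb E\Lambda(\psi)$.

Fix an index $\varphi$ and $j\in\{1,2\}$, and set $v_k=\int\beta_k\partial_j\varphi$. By concavity, $\mu=-\Delta\varphi$ is a nonnegative measure that dominates every entry of the Hessian in absolute value. Moreover,

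$$\mu(Q)\le\int\chi\,d\mu=\int\langle\nabla\chi,\nabla\varphi\rangle\lesssim1.$$

Boundedness of $\nabla\varphi$ gives $|v_k|\lesssim N^{-d}$. One integration by parts gives $|v_k|\lesssim\mu(I_k)/N$. Therefore

$$\sum_k|v_k|\lesssim N^{-1},\qquad\sum_kv_k^2\lesssim N^{-d-1}. \tag{3}$$

*Row 1.* The first bound in (3) gives $\Lambda(\psi)\lesssim N^{-1}$.

*Row 2.* We have

$$\sum_k\varsigma_kv_k=N^{-d}\int\beta(y)\sum_k\varsigma_k\,\partial_j\varphi(x^k+y/N)\,dy.$$

For each $y$, the inner sum is a Rademacher sum of shares at $K$ points, with bounded weights $1/x_j$. By learnability and the contraction principle, the expected supremum of its absolute value is $O(\sqrt K\log^CK)$. Hence $\mathbb E\Lambda(\psi)\lesssim N^{-d/2}\log^CN$.

*Row 3.* Choose within the class an $L^1$-net of radius $N^{-d-1}$ and size $N^{O(1)}$. Passing to the net changes $\Lambda(\psi)$ by $O(N^{-d-1})$. The second bound in (3) and the sub-Gaussian maximal inequality give $\mathbb E\Lambda(\psi)\lesssim N^{-(d+1)/2}\sqrt{\log N}$.

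*Row 4.* Now $\partial_j\varphi$ is uniformly Lipschitz and $\int\beta=0$. So $|v_k|\lesssim N^{-d-1}$ and $\sum_kv_k^2\lesssim N^{-d-2}$. The same net gives $\mathbb E\Lambda(\psi)\lesssim N^{-(d+2)/2}\sqrt{\log N}$.

*Row 5.* Take instead

$$\psi(x)=\beta(x)\cos\Big(N\sum_{k\le d}\log x_k\Big),$$

with a fixed nonzero $\beta\in C_c^\infty(\operatorname{int}Q)$. This function has scale $N$, and $\int|J\psi|^2\gtrsim N^2$.

Fix $j$ and use the $d$ coordinates $w_k=\log(p_k/p_j)$, $k\ne j$. The phase becomes $N\sum_{k\ne j}\omega_kw_k$, where $\omega_k=1$ for $k\le d$ and $\omega_n=-d$. A CES share is either zero or of the form

$$\gamma_j=\Big(1+\sum_{k\ne j}a_ke^{-\sigma w_k}\Big)^{-1},\qquad a_k\ge0.$$

For a set $S$ of distinct coordinates, its mixed derivative is

$$\partial_S\gamma_j=|S|!\,\sigma^{|S|}\gamma_j^{|S|+1}\prod_{k\in S}a_ke^{-\sigma w_k}.$$

This has constant sign. Since $0\le\gamma_j\le1$, integrating first in the coordinates of $S$ bounds its $L^1$ norm on any fixed box, uniformly in $a$ and $\sigma$.

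Now write $\int\psi\gamma_j/x_j\,dx$ in the coordinates $w$, and integrate by parts once in each of them. Every $\omega_k$ is nonzero, so the integral is $O(N^{-d})$. Dominated convergence extends the bound to linear androids. ∎

*Proof of Theorem 4.1.* Take $\psi$ from Lemma A.2, and let $f=cN^{-s-1}J\psi$ with $c$ small enough that $\|f\|_{C^s}\le1$. Suppose a market of supply $\delta$ has $L^1$ error $O(\varepsilon)$. By Lemma A.1,

$$N^{1-s}\lesssim\int\langle f,J\psi\rangle\le2\delta\Lambda(\psi)+CN\varepsilon.$$

Choose $N=c'\varepsilon^{-1/s}$, with $c'$ small enough to absorb the last term. Then $\delta\gtrsim N^{1-s}/\Lambda(\psi)$, which is the claimed bound. ∎

*Proof of Corollary 4.1.* Let $F_\delta\subset C^s$ be the set of $L^1(Q)$-limits of markets with supply at most $\delta$. It is closed, and its members satisfy the inequality of Lemma A.1.

Suppose it contains a closed ball with center $f^0$ and radius $r>0$. Apply that inequality to $f^0$ and to $f^0+rf$, with $f$ as in the preceding proof. Subtracting gives $rN^{1-s}\lesssim\delta N^{1-\kappa}\log^CN$, which fails for large $N$. So each $F_\delta$ is nowhere dense, and the union over integer $\delta$ is meagre. ∎

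## B Proof of the upper bounds

### B.1 Reductions

Let $S(f)$ be the infimum of those $\delta$ for which markets from $\mathcal H$ of supply at most $\delta$ approximate $f$ arbitrarily well, uniformly on $Q$ and over tie-breaking rules. Merging and rescaling markets shows that $S$ is subadditive and positively homogeneous.

The Littlewood–Paley decomposition writes any $f$ with $\|f\|_{C^s}\le1$ as $\sum_Nf^{(N)}$ over $N=1,2,4,\dots$, where $N^sf^{(N)}$ has scale $N$. Dropping the terms with $N>C\varepsilon^{-1/s}$ costs an error of at most $\varepsilon/2$. The display in Theorem 4.2 therefore follows by summing $N^{\kappa-s}$, once we prove

$$S(f)\lesssim N^\kappa\quad\text{for vector fields } f\text{ of scale }N. \tag{4}$$

In rows 1, 2 and 5 we prove the stronger bound $S(f)\lesssim\|f\|_{C^\kappa}$, which also covers $s=\kappa$.

Below, $\overline{\operatorname{conv}}$ denotes the closed convex hull in the uniform norm on $B_1$.

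**Lemma B.1.** *Let $\Phi_1,\dots,\Phi_n\in C^1(B_1)$ lie in the closed convex hull of the indices of $\mathcal H$. Then $S\big(\sum_ip_i\nabla\Phi_i-\mathbf 1\big)\le1$.*

*Proof.* Approximate $\Phi_i$ within $r$ by a convex combination $\tilde\Phi_i=\sum_tw_t\varphi_t$. Endow android $t$ with $w_t$ units of good $i$.

Under any tie-breaking rule, $v=\sum_tw_t\nabla\varphi_t(x)$ is a supergradient of $\tilde\Phi_i$. So for $x\in Q$, a unit vector $\nu$ and small $h>0$,

$$\langle v,\nu\rangle\ge\frac{\Phi_i(x+h\nu)-\Phi_i(x)-2r}{h}.$$

Take $h=\sqrt r$ and let $r\to0$. Using both $\nu$ and $-\nu$ shows that $v\to\nabla\Phi_i(x)$ uniformly on $Q$. Now combine the $n$ groups of androids and use (2). ∎

Call a set $\mathcal D\subset C^2(B_2)$ a *dictionary* if it contains $0$ and its members satisfy $|\nabla\zeta|\le C$ and $\nabla^2\zeta\preceq CI$ for a common $C$. The Hessian bound is one-sided.

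**Lemma B.2.** *There are smooth functions $\varphi^1,\dots,\varphi^n$ with the following property. For every dictionary $\mathcal D$ there is $c_0>0$ such that each $\varphi^i+c_0\zeta$, $\zeta\in\mathcal D$, is the index of an android on $B_2$. For the class $\mathcal H[\mathcal D]$ of these androids,*

$$f\in C^1\ \text{ and }\ -f_1,\dots,-f_n\in A\,\overline{\operatorname{conv}}\,\mathcal D\quad\Longrightarrow\quad S(f)\le A/c_0.$$

*Proof.* Let $a_1,\dots,a_n$ be the rows of $(I+\mathbf 1\mathbf 1^\top)/(n+1)$. This matrix is positive, symmetric, stochastic and invertible. Put

$$\varphi^i=\sum_ka_{ik}\log\langle a_k,p\rangle.$$

Since $\sum_ia_{ik}p_i=\langle a_k,p\rangle$, we have $\sum_ip_i\nabla\varphi^i=\mathbf 1$.

The function $\exp\varphi^i$ is a weighted geometric mean of $n$ independent positive linear forms in $p$. Its Hessian in $x$ is therefore uniformly negative definite on $B_2$, and its homogeneous extension has a uniformly positive gradient there. The Hessian of $\exp\varphi$ is $(\nabla^2\varphi+\nabla\varphi\nabla\varphi^\top)\exp\varphi$. Hence both properties persist for $\exp(\varphi^i+c_0\zeta)$ when $c_0$ is small.

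Extend this function homogeneously to the cone over $B_2$, and then to $\mathbb R^n_+$ as the infimum of its tangent linear forms. The extension is concave, nondecreasing and homogeneous of degree one. It is therefore the unit cost function of an android.

Finally, let $\delta=A/c_0$ and apply Lemma B.1 to $\Phi_i=\varphi^i-f_i/\delta$. By (1), $\sum_ip_i\nabla\Phi_i-\mathbf 1=f/\delta$. ∎

### B.2 Rows 1, 2 and 4

*Rows 1 and 2.* Let $\mathcal D$ be the unit ball of $C^\kappa(B_2)$, which is a dictionary because $\kappa\ge2$. Lemma B.2 gives $S(f)\lesssim\|f\|_{C^\kappa}$.

For $\kappa=(n+1)/2$, the shares of $\mathcal H[\mathcal D]$ are bounded in $C^{d/2}(Q)$. Their uniform metric entropy at radius $r$ is therefore $O(r^{-2})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Dudley's truncated entropy integral bounds their Rademacher complexity by $O(K^{-1/2}\log K)$, so the class is learnable.

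*Row 4.* Take the dictionary

$$\mathcal T=\{0\}\cup\Big\{\frac{\cos(\langle\xi,x\rangle+\alpha)}{1+|\xi|^2}:\ \xi\in\mathbb R^d,\ \alpha\in[0,2\pi]\Big\}.$$

Its Hessians are bounded, so $\mathcal H[\mathcal T]$ has bounded elasticity. Members with $|\xi|>1/r$ have gradient at most $r$. The gradients of the others are uniformly Lipschitz in $(\xi,\alpha)$. Hence $\mathcal H[\mathcal T]$ is finite-dimensional.

Write $\mathcal Fg$ for the Fourier transform of $g$. Fourier inversion shows that a real function $g$ lies in $A\,\overline{\operatorname{conv}}\,\mathcal T$ with $A\lesssim\int(1+|\xi|^2)|\mathcal Fg|$. By Cauchy–Schwarz, for any $N\ge1$,

$$A\lesssim N^{2+d/2}\Big(\int(1+|\xi/N|^2)^{n+1}|\mathcal Fg|^2\Big)^{1/2}. \tag{5}$$

If $f$ has scale $N$, the last integral is $O(1)$ for $g=-\chi f_i$. Lemma B.2 then gives (4) with $\kappa=2+d/2=(n+3)/2$.

### B.3 Row 5

A Leontief android with coefficient vector $c$ does not trade when its endowment is a multiple of $c$. This lets us simulate negative endowments.

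Let $u=p/\langle\mathbf 1,p\rangle$. Polynomials in this subsection are in the variables $u_1,\dots,u_d$.

**Lemma B.3.** *Let $f_i=u_nq_i$ for $i\le d$, where the $q_i$ are polynomials of degree less than $N$ whose coefficients have total absolute value at most $A$. For every integer $M\ge N$, there is a Leontief market of supply at most $AC^M$ with*

$$\|\hat f-f\|_{C^n(B_2)}\le AC^N2^{-M}.$$

*Proof.* The Leontief android with $c=(\mathbf 1+a,1)$, $a\in\mathbb R^d$, has index $\log\langle\mathbf 1,p\rangle+\log(1+\langle a,u\rangle)$. For a multi-index $\alpha\ne0$, the Taylor coefficient of $a^\alpha$ in the second term is

$$\pm\frac{(|\alpha|-1)!}{\alpha!}\,u^\alpha.$$

The numerical factor is at least $1/|\alpha|$.

A polynomial in $a$ of degree at most $M$ that is bounded by $1$ on $[-1,1]^d$ has coefficients at most $C_1^M$, for some $C_1=C_1(d)\ge1$. Put $r=1/(4C_1)$. By finite-dimensional duality, the coefficient of $a^\alpha$ in a polynomial of degree at most $M$ is given by integration against a finitely supported signed measure on $[-r,r]^d$. This measure has total variation at most $C_1^Mr^{-|\alpha|}$. Its total mass is zero, since it annihilates constants.

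For $a\in[-r,r]^d$, the remainder of $\log(1+\langle a,u\rangle)$ after degree $M$ is $O((2r)^M)$ in $C^{n+1}(B_2)$. Hence each monomial of degree between $1$ and $N$ is within $C^N2^{-M}$, in this norm, of a signed combination of Leontief indices. The weights sum to zero and have total absolute value at most $C^M$.

The functions $f_1,\dots,f_d$ and $f_n=-\sum_{i\le d}u_iq_i$ are polynomials of degree at most $N$. Approximate each $-f_i$, up to a constant, by such a combination $\sum_tw_{it}\varphi_t$. Formally endow android $(i,t)$ with $w_{it}$ units of good $i$. Because the weights sum to zero, (2) gives

$$\hat f=\sum_ip_i\nabla\sum_tw_{it}\varphi_t.$$

By (1), this has the required accuracy.

Finally, add $2|w_{it}|c_t$ to each endowment, where $c_t\in[\frac12,\frac32]^n$ is the android's coefficient vector. The endowments become nonnegative, $\hat f$ is unchanged, and the supply is at most $4\sum_{i,t}|w_{it}|$. ∎

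Polynomials are dense in $C^n$. Letting $M\to\infty$ therefore shows that Leontief markets approximate, in $C^n(B_2)$, every smooth vector field on $\mathbb R^d_{>0}$.

We now add linear androids. Put $\tau=\log x$ and $m(\tau)=\min(\tau_1,\dots,\tau_d,0)$. Every translate $m(\tau-y)$ is the index of a linear android. Consider the operator of order $n$ in $\tau$,

$$D=-\partial_1\cdots\partial_d(\partial_1+\dots+\partial_d).$$

Since $-(\partial_1+\dots+\partial_d)m=\mathbb 1_{\{\tau>0\}}-1$, the distribution $Dm$ is the Dirac mass at $0$. Thus $g=m*Dg$ for every $g\in C_c^n$.

Fix a smooth, compactly supported probability density $\varrho$ that is bounded below on $\log B_2$. Let $g_i=-\chi f_i$, viewed as a function of $\tau$. There is $c_1>0$ such that $\|f\|_{C^n(B_2)}\le c_1$ makes every $\varrho+Dg_i$ a probability density. Then

$$\Phi_i=m*(\varrho+Dg_i)=m*\varrho+g_i$$

is a mixture of linear indices. Lemma B.1 and (1) give

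$$S(f^0+f)\le1\quad\text{whenever }\|f\|_{C^n(B_2)}\le c_1, \tag{6}$$

where $f^0=\langle\mathbf 1,p\rangle\nabla_x(m*\varrho)-\mathbf 1$ is a fixed smooth field.

Choose once and for all a Leontief market whose excess demand $\ell$ satisfies $\|\ell+f^0\|_{C^n(B_2)}\le c_1/2$. Let $\delta_0$ be its supply. If $\|f\|_{C^n}\le c_1/2$, write

$$f=\ell+\big[f^0+(f-\ell-f^0)\big].$$

By (6), $S(f)\le\delta_0+1$. Homogeneity gives $S(f)\lesssim\|f\|_{C^n}$, which proves row 5. ∎

## C A nearly optimal finite-dimensional class

The lower bound in row 4 shows that a better class must have unbounded elasticity. We use indices with a sharp concave crease along a random surface. The crease leaves room for oscillations that would otherwise destroy concavity.

Let $k=d-1\ge1$ and $\kappa=2+k/2=(n+2)/2$. Write $x=(u,y)\in\mathbb R^k\times\mathbb R$, with dual variables $(\xi,\omega)$. Let $\mathbb H$ be the Sobolev space $H^{n+1}(B_2)$.

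**Lemma C.1.** *Fix $\eta>0$. For each $N\ge2$ there is a dictionary $\mathcal D_N$ of size at most $N^C$, with bounds independent of $N$, that has the following property. Let $g$ be a real Schwartz function with $\|g\|_\infty+\|g\|_2\le1$ and spectrum in*

$$\{N/4\le|\omega|\le2N,\ |\xi|_\infty\le2N\}.$$

*Then $g$ is within $O(1)$ of $CN^{\kappa+\eta}\operatorname{conv}\mathcal D_N$ in $\mathbb H$.*

*Proof.* Put $h=N^{-1/2}$.

**Step 1: wave packets.** Choose a real $\beta\in C_c^\infty((-1,1)^k)$ with $\sum_{l\in\mathbb Z^k}\beta(u-l)^2=1$. Let $\rho$ be the $k$-th derivative of a nonzero, nonnegative, even bump supported in $[-\frac12,\frac12]$. The function

$$q(\omega)=(2\pi)^k|\mathcal F\rho(\omega)|^2|\omega|^{-k}$$

is bounded, and it is smooth and positive for $0<|\omega|<\pi$.

For $\lambda=(a,t,m)\in h\mathbb Z^k\times\mathbb R\times\mathbb R^k$, define

$$\pi_\lambda(u,y)=\beta\Big(\frac{u-a}h\Big)\rho\big(N(y-t-\langle m,u-a\rangle)\big),\qquad c_\lambda(G)=Nh^{-k}\int G\pi_\lambda.$$

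Put $G_a=\beta((u-a)/h)\,G$. The Fourier transform of $c_\lambda(G)$ in $t$ has modulus

$$h^{-k}\,|\mathcal F\rho(\omega/N)|\,|\mathcal FG_a(-\omega m,\omega)|.$$

Plancherel's theorem and the substitution $\xi=-\omega m$ give, for real $G\in L^2$,

$$\iint c_{(a,t,m)}(G)^2\,dt\,dm=\langle q(D_y/N)G_a,G_a\rangle\lesssim\|G_a\|_2^2. \tag{7}$$

Here $q(D_y/N)$ is the Fourier multiplier with symbol $q(\omega/N)$. It commutes with multiplication by functions of $u$.

Now let $G=q(D_y/N)^{-1}g$ and $c_\lambda=c_\lambda(G)$. On $\frac14\le|\omega|\le2$, the function $1/q$ agrees with a fixed smooth compactly supported function. So $\|G\|_\infty+\|G\|_2\lesssim1$, and $|c_\lambda|\lesssim1$. Polarizing the identity in (7) and summing over $a$ gives

$$g=Nh^{-k}\sum_a\iint c_\lambda\pi_\lambda\,dt\,dm. \tag{8}$$

Call $\lambda$ *relevant* if $|m|_\infty\le16$ and the support of $\pi_\lambda$ meets $B_2$. The relevant $\lambda$ lie in a bounded set independent of $N$.

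If $|m|_\infty>16$, then $h|\xi+\omega m|\gtrsim\sqrt N|m|$ on the spectrum of $G$. The transform $\mathcal F\pi_\lambda$ contains the rapidly decaying factor $\mathcal F\beta(h(\xi+\omega m))$. Hence $|c_\lambda|\lesssim_AN^{d/2}(\sqrt N|m|)^{-A}$ for every $A$. If such a packet meets $B_2$, then $|a|\lesssim1$, $|t|\lesssim|m|$ and $\|\pi_\lambda\|_{\mathbb H}\lesssim(N|m|)^{n+1}$. These packets therefore contribute $O(1)$ to (8) in $\mathbb H$.

From now on, set $c_\lambda=0$ unless $\lambda$ is relevant. Then (8) holds up to $O(1)$ in $\mathbb H$. Let $\Gamma$ be the finite set of grid points $a$ that occur in relevant $\lambda$.

**Step 2: a random surface.** Choose $\theta\in C_c^\infty((-2,2)^k)$ equal to $1$ on $[-1,1]^k$. Let $r$ range over the $L\asymp\log N$ dyadic numbers in $[h/16,1]$, and put

$$W(u)=\frac1L\sum_r\sum_{l\in r\mathbb Z^k}r^2\,(\theta A_{r,l})\Big(\frac{u-l}r\Big).$$

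The $A_{r,l}$ are affine functions whose coefficients are independent and uniform in $[-1,1]$. Every realization satisfies $\|W\|_{C^2}\lesssim1$.

Let $P$ be the sum of $W$ and an independent affine function with coefficient vector uniform in $[-R,R]^d$. Put $\lambda(a)=(a,P(a),\nabla P(a))$.

Given $W$, the map from the affine coefficients to $(P(a),\nabla P(a))$ preserves volume. So for a large enough constant $R$, this pair has density $(2R)^{-d}$ at every relevant value. Moreover, conditioning on such a value leaves the law of $W$ unchanged.

Taylor's formula gives, on the support of $\pi_{\lambda(a)}$,

$$|y-P(u)|\lesssim1/N,\qquad|\nabla P(u)-\nabla P(a)|\lesssim h. \tag{9}$$

We claim that $\mathcal E=\sum_{a'\in\Gamma}c_{\lambda(a')}^2$ satisfies, for every relevant $\lambda=(a,t,m)$,

$$\mathbb E[\mathcal E\mid\lambda(a)=\lambda]\le C_2L^n. \tag{10}$$

Fix $a'\ne a$ in $\Gamma$, and let $z=|a'-a|_\infty\ge h$. Under the conditioning, $\pi_{\lambda(a')}$ is supported in the deterministic set

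$$\Omega=\{|u-a'|_\infty\le h,\ |y-t-\langle m,u-a\rangle|\le Cz^2\}.$$

This set has volume $O(h^kz^2)$, and $|c_{\lambda(a')}|\le|c_{\lambda(a')}(G\mathbb 1_\Omega)|$.

Choose a scale $r\asymp z$ with $r\le z/4$, and a point $l\in r\mathbb Z^k$ nearest to $a'$. The cutoff in the $(r,l)$ term of $W$ equals $1$ near $a'$ and $0$ near $a$. Given all the other terms, $(P(a'),\nabla P(a'))$ is therefore uniform on a parallelepiped of volume $2^dL^{-d}r^{k+2}$. Applying (7) to $G\mathbb 1_\Omega$ gives

$$\mathbb E[c_{\lambda(a')}^2\mid\lambda(a)=\lambda]\lesssim L^dz^{-k-2}\cdot h^kz^2=L^d(h/z)^k.$$

The sum of $(h/z)^k$ over the $k$-dimensional grid $\Gamma\setminus\{a\}$ is $O(L)$. The term $a'=a$ is $O(1)$. This proves (10).

**Step 3: a random dictionary element.** Let $V(y)=\sqrt{y^2+N^{-2}}$, and let $\varsigma_a$, $a\in\Gamma$, be uniform signs, independent of each other and of $P$. For a small constant $c_2>0$, define

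$$\zeta=\mathbb E\,V(y-P(u))-V(y-P(u))+\frac{c_2}N\sum_{a\in\Gamma}\varsigma_a\pi_{\lambda(a)}.$$

The law of $\zeta$ does not depend on $g$. We have $\mathbb E\zeta=0$, $|\nabla\zeta|\lesssim1$ and $\|\zeta\|_{\mathbb H}\le N^C$.

It remains to bound the Hessian from above. The first term has bounded Hessian, because averaging over the constant coefficient of $P$ gives $\mathbb EV''\le1/R$.

Let $v$ be a unit vector and $\nu=(-\nabla P(u),1)$. The second term contributes at most

$$-V''(y-P(u))\,\langle\nu,v\rangle^2+C$$

to $\partial_v^2\zeta$. By (9), $V''(y-P(u))\gtrsim N$ on the support of every packet, and there

$$N^{-1}|\partial_v^2\pi_{\lambda(a)}|\lesssim N\langle\nu,v\rangle^2+1.$$

At most $2^k$ packets overlap at any point. For small $c_2$, the second term absorbs their contribution up to a constant. Thus $\nabla^2\zeta\preceq CI$.

**Step 4: nonnegative weights.** Let $F$ be the event $\mathcal E\le2C_2L^n$. By (10) and Markov's inequality,

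$$w_\lambda:=\mathbb P(F\mid\lambda(a)=\lambda)\ge\tfrac12$$

for every relevant $\lambda$. Put $w_\lambda=1$ for the other $\lambda$, and define

$$X=\mathbb 1_F\sum_{a\in\Gamma}\varsigma_a\frac{c_{\lambda(a)}}{w_{\lambda(a)}}.$$

Averaging over the signs and then conditioning on $\lambda(a)$ gives

$$\mathbb E[X\zeta]=\frac{c_2}{N(2R)^d}\sum_a\iint c_\lambda\pi_\lambda\,dt\,dm.$$

Since $N^2h^{-k}=N^\kappa$, formula (8) becomes $g=C_3N^\kappa\,\mathbb E[X\zeta]+O(1)$ in $\mathbb H$, for a constant $C_3>0$.

Given $P$, the variable $X$ is a Rademacher sum of variance $O(L^n)$. Hoeffding's inequality gives

$$\mathbb P(|X|>N^\eta)\le2\exp(-cN^{2\eta}/L^n).$$

This decays faster than any power of $N$, while $|X|$ and $\|\zeta\|_{\mathbb H}$ are polynomially bounded. We may therefore replace $X$ by its truncation $\bar X$ to $[-N^\eta,N^\eta]$.

Put $Y=1+\bar X/N^\eta\in[0,2]$. Because $\mathbb E\zeta=0$,

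$$g=C_3N^{\kappa+\eta}\,\mathbb E[Y\zeta]+O(1)\quad\text{in }\mathbb H. \tag{11}$$

**Step 5: sampling.** Draw independent copies $\zeta_1,\dots,\zeta_M$ of $\zeta$. Consider the convex sets

$$Z=\{\mathbb E[Y\zeta]:0\le Y\le2\},\qquad Z_M=\Big\{\frac1M\sum_iY_i\zeta_i:0\le Y_i\le2\Big\}.$$

Their support functions on $\mathbb H$ are $2\mathbb E\langle v,\zeta\rangle_+$ and $\frac2M\sum_i\langle v,\zeta_i\rangle_+$. By symmetrization and contraction (Ledoux and Talagrand, 1991, Chapter 4), the expected supremum of their difference over $\|v\|_{\mathbb H}\le1$ is $O(N^C/\sqrt M)$.

Hence, for some $M=N^{O(1)}$ and some sample, every point of $Z$ is within $N^{-\kappa-\eta}$ of $Z_M$. This sample does not depend on $g$. Set $\mathcal D_N=\{0,\zeta_1,\dots,\zeta_M\}$. Then $Z_M\subset2\operatorname{conv}\mathcal D_N$, and (11) completes the proof. ∎

*Proof of Theorem 4.2, row 3.* Let $\mathcal D$ be the union of $\mathcal T$ and the sets $M^{-\eta}\mathcal D_M$. Here $M\ge2$ ranges over dyadic numbers, and each of the $d$ coordinates takes the role of $y$ in turn. This union is a dictionary.

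Only $(2/r)^{O(1/\eta)}$ members outside $\mathcal T$ have a gradient exceeding $r$ somewhere on $B_2$. Hence $\mathcal H[\mathcal D]$ is finite-dimensional.

Let $f$ have scale $N$, and put $g=-\chi f_i$. A smooth even partition of frequency space splits $g$ into a low-frequency piece, bounded in $\mathbb H$, and $d$ pieces for each dyadic $M\ge2$. After a permutation of coordinates, each piece at level $M$ has the spectrum required by Lemma C.1 with parameter $M$. Its $L^\infty$ and $L^2$ norms are $O_A(\min\{1,(N/M)^A\})$ for every $A$.

By (5) with $N=1$, applied after multiplying by $\chi$, a function of norm $O(1)$ in $\mathbb H$ lies in $C\,\overline{\operatorname{conv}}\,\mathcal T$. This handles the low-frequency piece and the errors in Lemma C.1. Therefore $g\in A_0\,\overline{\operatorname{conv}}\,\mathcal D$, where

$$A_0\lesssim1+\sum_MM^{\kappa+2\eta}\min\{1,(N/M)^A\}\lesssim N^{\kappa+2\eta}$$

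for large $A$. Lemma B.2 gives (4) with exponent $\kappa+2\eta$. Since $\eta>0$ was arbitrary, the theorem follows. ∎

## D Proof of Theorem 4.3

*Upper bound.* Use the coordinates $u$ of Section B.3, and extend each $\chi f_i/u_n$, $i\le d$, by zero to $[-1,1]^d$. Jackson's theorem gives polynomials $q_i$ of degree less than $N$ that approximate these functions within $O(N^{-s})$. They are bounded on the cube, so their coefficients have total absolute value at most $C^N$.

Apply Lemma B.3 with $M$ a large constant multiple of $N$. The resulting Leontief market has error $O(N^{-s})$ on $Q$ and supply $e^{O(N)}$. Take $N\asymp\varepsilon^{-1/s}$.

*Lower bound.* Fix $x_2,\dots,x_d$, and let $I$ be the range of $x_1$ in $Q$. Consider complex $x_1$ with

$$|\arg x_1|<\frac{\pi}{2\max\{1,\bar\sigma\}}.$$

There, $c_1x_1^{-\sigma}$ has nonnegative real part, and the other terms in the CES denominator are nonnegative. So $\gamma_1$ is holomorphic in this sector, with $|\gamma_1|\le1$.

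By (2), $\hat f_1$ is holomorphic and $O(\delta)$ on a fixed complex neighborhood of $I$, where $\delta$ is the supply. By Bernstein's approximation theorem, it is within $C\delta e^{-cN}$ on $I$ of a real polynomial of degree at most $N$.

Take the target $f_1=cN^{-s}\sin(4\pi Nx_1/|I|)$, with $f_2=\dots=f_d=0$. It has $\|f\|_{C^s}\le1$ for small $c$, and $2N$ full periods in $I$. The polynomial keeps a constant weak sign on at least $N$ of these periods. Its $L^1(I)$ distance from $f_1$ is therefore at least $c'N^{-s}$.

Integrating over the remaining coordinates gives

$$N^{-s}\lesssim\|\hat f-f\|_{L^1(Q)}+\delta e^{-cN}.$$

If the error is $O(\varepsilon)$, choose $N$ to be the integer part of a small constant times $\varepsilon^{-1/s}$. Then $\delta\gtrsim N^{-s}e^{cN}$, which proves the theorem. ∎
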